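# Nonparametric Feature Screening via the Variance of the Joint Regression Function: The Minimax Signal Strength under an Arbitrary Design

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how strong a predictor must be in order to be found when nothing is known about the distribution of the predictors. The $p$ predictors have an arbitrary law on $[0,1]^p$, the sample size is $n\ge\log p$, and the errors are sub-Gaussian and may be heteroscedastic. The regression function is a $\beta$-Hölder function of at most $s$ predictors, with $s$ and $\beta>0$ fixed and with unrestricted interactions. The strength of a predictor is the explained variance that is lost when it is barred from the best subset of size $s$. We show that the critical strength is, up to constants,

$$\rho=\frac{\log p}{n}+\Big(\frac{\sqrt{\log p}}{n}\Big)^{\frac{4\beta}{4\beta+s}}+\Big\{n\log\Big(e+\frac{n^{1-4\beta/s}}{\log p}\Big)\Big\}^{-\frac{2\beta}{s}}.\tag{1}$$

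Above this level, ranking subsets by the estimated variance of their regression functions recovers the active predictors with probability at least $1-1/p$. Below it, the worst-case probability that any procedure retains them in a list of size $\sqrt p$ tends to zero as $p\to\infty$. When $p$ is large and $\log p=n^{o(1)}$, knowing the design improves the worst-case exponent if and only if $s>4\beta$.

**Keywords:** Sure Screening, Nonparametric Regression, Variable Selection, Minimax Rate, Heteroscedasticity

## 1.  Introduction

Genomic, imaging and financial studies often record far more predictors than observations. The predictors in such studies are strongly dependent, may be partly discrete, and seldom have a density that is bounded away from zero. Sparsity makes it reasonable to look for the few that affect the mean response. A useful theory should say how large an effect must be to be found without knowledge of the design.

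Fan and Lv [1] introduced sure independence screening for linear models. Fan, Feng and Song [2] ranked predictors by marginal spline fits, Li, Zhong and Zhu [3] by distance correlation, and Shao and Zhang [4] by a measure of conditional mean dependence. Song and Akritas [5] proposed ranking by the variance of the marginal regression function (RV-SIS), so as to separate predictors that move the mean from those that only change the spread. They proved sure screening for signals of order $n^{-\kappa}$, $\kappa<2/5$, assuming marginal densities bounded above and below. They also pointed out that predictors acting only jointly are missed, and left that problem open.

Several methods address joint effects. Lafferty and Wasserman [6] and Bertin and Lecué [7] select variables by local linear fits, under conditions on the design density and on derivatives of the regression function. Comminges and Dalalyan [8] obtained the first two terms of (1), with $\beta=1$, in the Gaussian white noise model; their treatment of regression uses a known design density. Azadkia and Chatterjee [9] gave a nearest neighbor forward search, whose guarantee requires regularity of the conditional laws given all small subsets. Chatterjee, Niu and Bhattacharya [10] developed a forward search for the conditional mean.

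Related functionals have been studied in fixed dimension. Devroye *et al.* [11] estimated the residual variance by nearest neighbors. Lundborg *et al.* [12] attained the optimal rate for testing the significance of a predictor, under conditions on the design. Aronow and Lopatto [13] and Dobriban *et al.* [14] studied estimation of a constant variance under bounded but rough design densities. To our knowledge, the minimax signal strength for variable selection under an unknown, unrestricted design has not been determined.

We show that the criterion of [5], applied to subsets, is optimal for this problem. The minimax signal strength is (1) for every fixed $s$ and $\beta$. No condition is placed on the law of the predictors on $[0,1]^p$. Smoothness is required only of the true regression function, so the regressions on other subsets may be discontinuous. When $\log p=n^{o(1)}$, the rate (1) is smaller by a power of $n$ than the squared error $n^{-2\beta/(2\beta+s)}$ with which the function can be estimated [15].

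The proofs have three ingredients.

- The first is a residual quadratic form whose diagonal is nearly constant for *every* configuration of design points. Heteroscedasticity-robust forms are known under leverage conditions [16], as are correlation matrices that annihilate an incoherent subspace [17]. We avoid such conditions by using several resolutions and Blackwell's approachability argument [18].
- The second is a Chebyshev extrapolation of the learning curve of an online regression. Polynomial approximation was used to estimate explained variance in linear models by Kong and Valiant [19].
- The third is a lower bound in which a continuous part of the design carries the signal and small groups of atoms cancel its trace in the data. The moment matching tool, and the resulting effective sample size $n\log n$, come from work on discrete distributions, such as Wu and Yang [20].

## 2.  Screening via the Variance of the Joint Regression Function

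### 2.1.  Preliminaries

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^p$. Write $m(\mathbf X)=E(Y\mid\mathbf X)$ and $\varepsilon=Y-m(\mathbf X)$. Throughout, $p>s$, and

$$L=\log p\le n,\qquad \alpha=2\beta/s,\qquad \Gamma=n^{1-2\alpha}/L .$$

Unless they are called absolute, the constants $c,C>0$ depend only on $s$ and $\beta$ and may change from line to line.

The letters $S$ and $T$ denote subsets of $\{1,\dots,p\}$ of size $s$. Put $m_T=E(Y\mid X_T)$ and $\sigma_T^2=\operatorname{var}(m_T)$, and define

$$\Delta(T)=\operatorname{var}(m)-\sigma_T^2=E(m-m_T)^2,\qquad \omega_k=\min_{T\not\ni k}\Delta(T).\tag{2}$$

We call $\omega_k$ the strength of $X_k$. If $m$ depends on at most $s$ predictors, then $\omega_k=0$ for all the others, including those that affect only the variance of $Y$. If the predictors are also independent, then $\omega_k$ is the total variance contribution of $X_k$, interactions included.

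We have $\sigma_T^2=\operatorname{var}(Y)-r_T$, where $r_T=E\operatorname{var}(Y\mid X_T)$. We therefore estimate $\sigma_T^2$ by $\hat S_T^2=s_Y^2-\hat r_T$, where $s_Y^2$ is the sample variance of the response. Two choices of $\hat r_T$ are used.

**The balanced estimator.** Let $\mathcal V_j$ be the space of polynomials on $[0,1]^s$ of degree less than $\lfloor 2^{j/s}\rfloor$ in each variable. Its dimension is at most $2^j$. Let $V_j\subset\mathbb R^n$ consist of the vectors of values of these polynomials at the $n$ observed values of $X_T$. For a set $G$ of observations, $V_j[G]$ is obtained from $V_j$ by setting the entries outside $G$ to zero.

Fix an integer $J\ge0$. Given $d\in\mathbb R^n$, rank the indices in $G_+=\{i:d_i>0\}$ by decreasing $d_i$, breaking ties by index. Define two orthogonal projections.

- $P$ is the projection onto $V_J[G_+]+V_J[G_+^c]$.
- For each $0\le j\le J$ with $2^{j+2}-1\le|G_+|$, let $G_j$ be the indices of ranks $2^{j+1},\dots,2^{j+2}-1$. Let $\Pi_j$ project onto the vectors supported on $G_j$ and orthogonal to $V_j[G_j]$. Then $\Pi$ is the sum of these $\Pi_j$ and of the coordinate projection on the index of rank one, if there is one.

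Put $R(d)=I-P+4\Pi$. Starting from $d^{0}=0$, define

$$d^{t}=d^{t-1}+\operatorname{diag}\{I-R(d^{t-1})\},\qquad R_{T,J}=\frac1n\sum_{t=1}^nR(d^{t-1}).$$

For a finite set $\mathcal J$ of resolutions and $\mathbf Y=(Y_1,\dots,Y_n)^{\mathrm T}$, let

$$\hat r_T=\frac1n\min_{J\in\mathcal J}\Big\{\mathbf Y^{\mathrm T}R_{T,J}\mathbf Y+A\sqrt{2^Jx}\Big\},\qquad x=\log(A|\mathcal J|p^{s+1}),\tag{3}$$

where $A$ is a large absolute constant. The iteration drives the diagonal of $R_{T,J}$ towards one. This is what removes the effect of the variance function.

**The extrapolated estimator.** This estimator is used only when $\Gamma\ge e^{15}$, which forces $s>4\beta$. Let $M=\lfloor(\log\Gamma)/5\rfloor\ge3$ and $\rho_3=(nM)^{-\alpha}$. Let $j_0\le j_1$ be the least nonnegative integers with

$$K_0:=2^{sj_0}\ge n\rho_3/M,\qquad 2^{sj_1}\ge nM.$$

Let $\phi(z)$, $z\in[0,1]^s$, be the vector with entries

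$$c_0\sqrt{a_j}\;1\{z\in Q\}\,\{2^j(z-z_Q)\}^{\gamma}.\tag{4}$$

Here $j_0\le j\le j_1$, $Q$ runs over the dyadic cubes of side $2^{-j}$, $z_Q$ is the lower corner of $Q$, and $\gamma$ runs over the multi-indices of order less than $\beta$. The weights are $a_{j_0}=1$ and $a_j=2^{-(s-2\beta)(j_1-j)/2}$ for $j>j_0$. The constant $c_0=c_0(s,\beta)$ is chosen so that $\|\phi\|\le1$.

Group the observations by the cube of side $2^{-j_0}$ that contains $X_T$. Keeping the original order, cut each group into batches of size $N_0=\lceil n/K_0\rceil$, the last batch possibly shorter. There are at most $2K_0$ batches. In a batch of size $N$, with responses $y_t$ and features $\phi_t$, run

$$\theta_0=0,\qquad e_t=y_t-\langle\theta_{t-1},\phi_t\rangle,\qquad\theta_t=\theta_{t-1}+e_t\phi_t.\tag{5}$$

With the weights $w_{N,t}$ of Lemma 5, set

$$\hat r_T=\sum_{\text{batches}}\frac Nn\sum_{t=1}^Nw_{N,t}\,y_te_t.\tag{6}$$

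### 2.2.  Thresholding Rule

The procedure has three steps.

1. Compute $\hat S_T^2$ for every $T$. If $\Gamma\ge e^{15}$, use (6). Otherwise use (3) with $\mathcal J=\{J\}$, where $2^J$ is the largest power of two not exceeding $\min\{n,(n^2/L)^{s/(4\beta+s)}\}$.
2. For each predictor compute $W_k=\max_T\hat S_T^2-\max_{T\not\ni k}\hat S_T^2$.
3. Select $\hat{\mathcal D}=\{k:W_k>2C_0\rho\}$, where $C_0=C_0(s,\beta)$ is the constant in (10) below.

If a set of size exactly $s$ is wanted, one may instead report a maximizer of $\hat S_T^2$. This needs no threshold.

### 2.3.  Sure Screening Properties

Let $\ell=\lceil\beta\rceil-1$. The ball $\mathcal H_\beta$ consists of the functions on a unit cube whose partial derivatives of orders $0,\dots,\ell$ are bounded by one, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant one. We use two conditions.

(C1) $|m|\le1$, and $E\{\exp(t\varepsilon)\mid\mathbf X\}\le\exp(t^2/2)$ for all real $t$.

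(C2) $m(\mathbf X)=f(X_{\mathcal D})$ almost surely, for some $f\in\mathcal H_\beta$ and some $\mathcal D$ with $|\mathcal D|\le s$.

Condition (C1) allows the error distribution to depend on all $p$ predictors in an arbitrary measurable way. Condition (C2) concerns only the full regression function. Neither condition restricts the law of $\mathbf X$ on $[0,1]^p$.

The first theorem needs no knowledge of the smoothness. Write $E_j(f)=\inf_{v\in\mathcal V_j}\|f-v\|_\infty$.

**Theorem 1.** Let $\hat T$ maximize $\hat S_T^2$, computed from (3) with $\mathcal J=\{0,\dots,\lfloor\log_2n\rfloor\}$.

1. Under (C1) alone, with probability at least $1-1/p$,
$$\Delta(\hat T)\le C\inf_{S,f,J}\Big[E\{m(\mathbf X)-f(X_S)\}^2+E_J(f)^2+\frac1n\sum_{j=0}^J2^jE_j(f)^2+\frac{\sqrt{2^Jx}+x}{n}\Big].$$
Here $C$ is absolute, and the infimum is over all $S$, all measurable $f$ with $|f|\le1$, and all $J\in\mathcal J$.

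2. Under (C1) and (C2), if $p\ge\log n$, then with probability at least $1-1/p$,
$$\Delta(\hat T)\le C\rho',\qquad \rho'=\frac Ln+\Big(\frac{\sqrt L}{n}\Big)^{\frac{4\beta}{4\beta+s}}+n^{-2\beta/s}.$$
On this event $\hat T$ contains every $k$ with $\omega_k>C\rho'$.

The rate $\rho'$ has the same order as $\rho$ when $s\le4\beta$. In all cases it exceeds $\rho$ by at most a factor of order $(\log en)^{2\beta/s}$. The next theorem removes that factor when $\beta$ is known.

**Theorem 2.** Under (C1) and (C2), the procedure of Section 2.2 satisfies

$$P\Big(\{k:\omega_k\ge17C_0\rho\}\subseteq\hat{\mathcal D}\subseteq\mathcal D\Big)\ge1-\frac1p .$$

The absence of false selections does not require any lower bound on the signal. If every member of $\mathcal D$ has strength at least $17C_0\rho$, the recovery is exact.

## 3.  Optimality Results

### 3.1.  A Lower Bound for Screening

For $v>0$, let $\mathcal P(v)$ be the class of laws satisfying (C1) and (C2) with $|\mathcal D|=s$ and $\min_{k\in\mathcal D}\omega_k\ge v$. In this class $\mathcal D=\{k:\omega_k>0\}$, so the law determines $\mathcal D$.

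**Theorem 3.** Let $p\ge2s$. There is $c=c(s,\beta)>0$ such that every procedure $\hat{\mathcal D}$, randomized or not, satisfies

$$\inf_{P\in\mathcal P(c\rho)}P\big(\mathcal D\subseteq\hat{\mathcal D},\ |\hat{\mathcal D}|\le\sqrt p\big)\le3p^{-1/8}.$$

If the third term is deleted from $\rho$, the bound holds even when the law of $\mathbf X$ is fixed at a suitable known distribution, depending on $n,p,s,\beta$.

Theorems 2 and 3 identify (1) as the minimax signal strength. They also show that screening down to $\sqrt p$ predictors needs the same order of signal as exact selection.

### 3.2.  Comparison with a Known Design

**Theorem 4.** Assume (C1) and (C2), let $s>4\beta$, and suppose that the law of $\mathbf X$ is known. Then there is a procedure for which the conclusion of Theorem 2 holds with $\rho$ replaced by $(L/n)^{4\beta/(4\beta+s)}$ and with another constant $C_0(s,\beta)$.

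Suppose that $\log p=n^{o(1)}$. For $s\le4\beta$ the third term of (1) is at most a constant times the second, so knowing the design does not improve the worst-case rate. For $s>4\beta$ it improves the rate by a power of $n$. Table 1 lists the exponents in the Lipschitz case.

**Table 1.** Exponents $\kappa$ in the rate $n^{-\kappa+o(1)}$ for $\beta=1$, when $p$ is a power of $n$.

| $s$ | 1 | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|---|
| Selection, known design | 4/5 | 2/3 | 4/7 | 1/2 | 4/9 | 2/5 | 1/3 |
| Selection, unknown design | 4/5 | 2/3 | 4/7 | 1/2 | 2/5 | 1/3 | 1/4 |
| Squared error of estimating $m$ | 2/3 | 1/2 | 2/5 | 1/3 | 2/7 | 1/4 | 1/5 |

## 4.  Discussion

The variance of the regression function, estimated on subsets, is a minimax optimal criterion for finding a fixed number of predictors that act on the mean. It detects pure interactions, ignores predictors that act only on the spread, and needs no density for the design.

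The results are theoretical, and no simulations are reported. Each $\hat S_T^2$ takes polynomial time, but all $\binom ps$ subsets are examined. The constants have not been optimized, and the extrapolated estimator is used only at very large sample sizes. Theorems 2 to 4 treat $s$ as fixed, and the threshold depends on $\beta$. Condition (C1) asks for lighter tails than the exponential moments assumed in [5].

The third term of the lower bound uses designs with atoms. If the design densities are assumed to be bounded above and below, the rate for $s>4\beta$ may be smaller than (1). That case is not treated here.

## Appendix

### A1.  Some Lemmas

In matrix expressions a function is identified with its vector of values at the observations. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the total variation norm of a measure.

Put $\varepsilon_T=Y-m_T$ and $v_T=\operatorname{var}(Y\mid X_T)$. By (C1) and Hoeffding's lemma, $E\{\exp(t\varepsilon_T)\mid X_T\}\le\exp(t^2)$ and $v_T\le2$.

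**Lemma 1.** Let $\eta_1,\dots,\eta_n$ be independent and centered, with $E\exp(t\eta_i)\le\exp(t^2)$ for all $t$. For any vector $a$, matrix $H$ and $x>0$, with probability at least $1-4e^{-x}$,

$$|a^{\mathrm T}\eta|\le2\|a\|\sqrt x,\qquad\Big|\eta^{\mathrm T}H\eta-\sum_iH_{ii}E\eta_i^2\Big|\le C\big(\|H\|_F\sqrt x+\|H\|x\big),$$

where $C$ is absolute.

*Proof.* These are Chernoff's bound and the Hanson-Wright inequality [21]. □

**Lemma 2.** Let $K=2^J$. For every configuration of design points, $R=R_{T,J}$ satisfies

$$0\preceq R\preceq5I,\qquad\|R-I\|_F^2\le66K,\qquad\sum_i|R_{ii}-1|\le\sqrt{66K}.$$

Moreover, for every $f$ with $|f|\le1$,

$$f^{\mathrm T}Rf\le nE_J(f)^2+4+8\sum_{j=0}^J2^jE_j(f)^2.\tag{7}$$

*Proof.* Fix $d$. The summands of $\Pi$ have disjoint supports, so $\Pi$ is a projection of rank at most $4K$. The rank of $P$ is at most $2K$. This gives the first two bounds for $R(d)$. Next, $f^{\mathrm T}(I-P)f\le nE_J(f)^2$ and $f^{\mathrm T}\Pi_jf\le2^{j+1}E_j(f)^2$, which gives (7) for $R(d)$. These three properties are preserved by averaging.

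It remains to treat the diagonal. Let $d_{(1)}\ge d_{(2)}\ge\cdots$ be the positive entries of $d$, followed by zeros. The block of $P$ on $G_+$ has trace at most $K$, and $0\le P_{ii}\le1$. Hence

$$\sum_id_iP_{ii}\le\sum_{i\le K}d_{(i)}.$$

Each $\Pi_j$ has rank at least $2^j$, so $\sum_id_i(\Pi_j)_{ii}\ge2^jd_{(2^{j+2})}$. If $\Pi_j$ is absent, the right side is zero. Therefore

$$4\sum_id_i\Pi_{ii}\ge4d_{(1)}+\sum_{j=0}^J2^{j+2}d_{(2^{j+2})}\ge\sum_{i<8K}d_{(i)}.$$

It follows that $\langle d,\operatorname{diag}\{I-R(d)\}\rangle\le0$. Consequently $\|d^t\|^2\le\|d^{t-1}\|^2+66K$, and $\|d^n\|^2\le66nK$. Since $\operatorname{diag}(I-R)=d^n/n$, the Cauchy-Schwarz inequality completes the proof. □

**Lemma 3.** Let $s>2\beta$, and define $\phi$ by (4) for any $0\le j_0\le j_1$. For $f\in\mathcal H_\beta$ and a dyadic cube $Q$ of side $2^{-j_0}$, there is a vector $\theta$ with

$$\sup_Q|f-\langle\theta,\phi\rangle|\le C2^{-\beta j_1},\qquad\|\theta\|^2\le C\big(1+2^{(s-2\beta)j_1-sj_0}\big).$$

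*Proof.* On each cube of side $2^{-j}$, let $f_j$ be the Taylor polynomial of $f$ of degree $\ell$ at the lower corner. Then $|f-f_j|\le C2^{-\beta j}$. Write $f_{j_1}=f_{j_0}+\sum_{j_0<j\le j_1}(f_j-f_{j-1})$.

On a cube of side $2^{-j}$, the polynomial $f_j-f_{j-1}$ is bounded by $C2^{-\beta j}$. Its coefficients in the rescaled monomials obey the same bound, up to a constant. The coefficients of $f_{j_0}$ are bounded by $C$. Thus

$$\|\theta\|^2\le C+C\sum_{j_0<j\le j_1}2^{s(j-j_0)-2\beta j}/a_j,$$

and the sum is geometric. □

**Lemma 4.** The residuals in (5) are $e=By$, where $B$ depends only on the features and is lower triangular with unit diagonal.

1. For every $\theta$, $\|By\|^2\le4\sum_t(y_t-\langle\theta,\phi_t\rangle)^2+2\|\theta\|^2$. In particular $\|B\|\le2$.

2. Suppose that the design points $Z_t$ are independent with a common law $F$, and that $y_t=g(Z_t)$ with $g$ bounded. Define $\mathcal Kg=\langle\phi,\int\phi g\,dF\rangle$ on $L^2(F)$. Then $0\preceq\mathcal K\preceq I$, and
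$$E(y_te_t)=\langle g,(I-\mathcal K)^{t-1}g\rangle_F .$$
Also, for $a>0$,
$$\langle g,(I+a\mathcal K)^{-1}g\rangle_F=\min_\theta\big\{\|g-\langle\theta,\phi\rangle\|_F^2+\|\theta\|^2/a\big\},\tag{8}$$
where $\|\cdot\|_F$ here denotes the norm of $L^2(F)$.

*Proof.* Part 1 is the standard argument of [22]. Put $\delta_t=y_t-\langle\theta,\phi_t\rangle$. Since $\|\phi_t\|\le1$,

$$\|\theta_t-\theta\|^2-\|\theta_{t-1}-\theta\|^2\le2e_t\delta_t-e_t^2\le2\delta_t^2-e_t^2/2 .$$

Summing over $t$ gives the bound.

For Part 2, $\mathcal K$ is positive semidefinite with trace at most one. Since $Z_t$ is independent of $\theta_{t-1}$, the functions $g_t=g-\langle E\theta_t,\phi\rangle$ satisfy $g_t=(I-\mathcal K)g_{t-1}$, and $E(y_te_t)=\langle g,g_{t-1}\rangle_F$. Identity (8) is the minimum value of the ridge criterion. □

**Lemma 5.** For integers $M\ge3$ and $N\ge1$ there is a polynomial $q_N(u)=\sum_{t=1}^Nw_{N,t}u^{t-1}$ with $q_N(1)=1$ and $|w_{N,t}|\le6^M/N$, such that

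$$\frac1{M(1+N\kappa)}\le q_N(1-\kappa)\le1,\qquad 0\le\kappa\le1.$$

If $N\ge M$, then also $q_N(1-\kappa)\le4/(1+NM\kappa)$.

*Proof.* Write $u=1-\kappa$ and $A_b(u)=(1+u+\dots+u^{b-1})/b$. Then $(1+b\kappa)^{-1}\le A_b\le1$ and $\kappa A_b=(1-u^b)/b$. For $N<M$ take $q_N=A_N$.

For $N\ge M$ let $b=\lfloor N/M\rfloor$, and let $\mathsf T_M$ be the Chebyshev polynomial. Put

$$F(u)=\frac{1-\mathsf T_M(2u-1)}{2M^2(1-u)},\qquad q_N(u)=\Big(1-\frac1M\Big)A_b(u)F(u^b)+\frac{A_N(u)}M .$$

The degree of $q_N$ is at most $N-1$. If $2u-1=\cos\vartheta$, then $F(u)=\sin^2(M\vartheta/2)/\{M^2\sin^2(\vartheta/2)\}$. Hence $F(1)=1$, $0\le F\le1$ and $(1-u)F(u)\le M^{-2}$ on $[0,1]$. This gives the two-sided bound. It also gives

$$\kappa q_N\le\frac1{bM^2}+\frac1{NM}\le\frac3{NM},$$

which implies the last claim.

The coefficients of $\mathsf T_M(2u-1)$ alternate in sign, so their absolute values sum to $\mathsf T_M(3)\le6^M$. The coefficients of $F$ are therefore at most $6^M/M^2$ in absolute value. Thus $|w_{N,t}|\le6^M/(bM^2)+1/(NM)\le6^M/N$. □

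**Lemma 6.** For every integer $M\ge2$ there is a signed measure $\mu$ on $[0,M]$ with $\|\mu\|\le CM$ and $\int\vartheta\,d|\mu|\le C$, such that

$$\int1\,d\mu=\int\vartheta\,d\mu=1,\qquad\int\vartheta^i\,d\mu=0\quad(2\le i\le10M).$$

Here $C$ is absolute.

*Proof.* Let $h$ be a polynomial of degree at most $10M$ with $|h|\le1$ on $[1/M,M]$. Chebyshev's extremal inequality gives

$$|h(0)|\le\{(M+1)/(M-1)\}^{10M}\le C.$$

By the Hahn-Banach and Riesz theorems, there is a signed measure $\tilde\mu$ on $[1/M,M]$ with $\|\tilde\mu\|\le C$ and $\int h\,d\tilde\mu=h(0)$ for all polynomials of that degree. Take $\mu=\delta_0+\int\vartheta^{-1}(\delta_\vartheta-\delta_0)\,d\tilde\mu(\vartheta)$, where $\delta_\vartheta$ is the unit mass at $\vartheta$. □

**Lemma 7.** Let $z_1,\dots,z_j$, $j\ge2$, be independent and uniform on $[0,1]^s$. Let $d_i=\min_{i'\ne i}\|z_i-z_{i'}\|_\infty$. If $s>2\beta$, then $E\prod_id_i^{-\beta}\le C^jj!$.

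*Proof.* Almost surely the nearest neighbor map has no cycles other than pairs. Its undirected graph is then a forest in which each edge is used at most twice. There are at most $j^j\le e^jj!$ such maps. For each of them, integrate out the leaves one at a time. Each edge contributes at most $\sup_zE\|z-z_1\|_\infty^{-2\beta}$, which is finite. □

### A2.  Proof of Theorem 1

The constants are absolute until Part 2. Fix $T$ and $J$, and write $R=R_{T,J}$. Then

$$\mathbf Y^{\mathrm T}R\mathbf Y-\|\varepsilon_T\|^2=m_T^{\mathrm T}Rm_T+2m_T^{\mathrm T}R\varepsilon_T+\varepsilon_T^{\mathrm T}(R-I)\varepsilon_T .$$

Condition on the observed values of $X_T$. By Lemmas 1 and 2, outside an event of probability $Ce^{-x}$,

$$|2m_T^{\mathrm T}R\varepsilon_T|\le m_T^{\mathrm T}Rm_T+20x,\qquad|\varepsilon_T^{\mathrm T}(R-I)\varepsilon_T|\le A\sqrt{2^Jx}+Cx .$$

The conditional mean of the last quadratic form is at most $2\sqrt{66\cdot2^J}$ in absolute value, and is absorbed by taking $A$ large.

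Next let $u=m-m_T$, so that $\|\varepsilon_T\|^2-\|\varepsilon\|^2=\|u\|^2+2u^{\mathrm T}\varepsilon$. Outside an event of probability $Ce^{-x}$, Lemma 1 gives $|2u^{\mathrm T}\varepsilon|\le\|u\|^2/2+8x$. Since $|u|\le2$, Bernstein's inequality likewise gives

$$n\Delta(T)/2-Cx\le\|u\|^2\le2n\Delta(T)+Cx.$$

Take a union bound over $T$ and $J$, and put $\zeta=\|\varepsilon\|^2/n$. For large $A$, with probability at least $1-1/(2p)$, all $T$ and $J\in\mathcal J$ satisfy

$$\frac{\Delta(T)}4-\frac{Cx}n\le\hat r_T-\zeta\le3\Delta(T)+\frac{2m_T^{\mathrm T}R_{T,J}m_T+2A\sqrt{2^Jx}+Cx}{n}.\tag{9}$$

For Part 1, choose a nonrandom $(S,f,J)$ within a factor two of the infimum. We have

$$m_S^{\mathrm T}R_{S,J}m_S\le2f^{\mathrm T}R_{S,J}f+10\|m_S-f\|^2 .$$

With probability at least $1-1/(2p)$, $\|m_S-f\|^2\le2nE(m_S-f)^2+Cx$. Also $\Delta(S)+E(m_S-f)^2=E(m-f)^2$. Part 1 now follows from (7), (9) and $\hat r_{\hat T}\le\hat r_S$.

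For Part 2, take $S\supseteq\mathcal D$ and regard $f$ as a function of $X_S$. Jackson's theorem on the cube [23] states that $E_j(f)\le C2^{-j\beta/s}$ for $f\in\mathcal H_\beta$. Let $K=2^J\le n$. The sum $n^{-1}\sum_{j\le J}2^{j(1-\alpha)}$ is at most $CK^{-\alpha}$ if $\alpha<1$, and at most $2\sqrt K/n$ if $\alpha\ge1$. Since $x\le CL$, the bound of Part 1 is at most

$$C\{K^{-\alpha}+\sqrt{KL}/n+L/n\}.$$

The value of $K$ in Section 2.2 makes this at most $C\rho'$. Finally, $k\notin\hat T$ implies $\omega_k\le\Delta(\hat T)$. □

### A3.  Proof of Theorem 2

We show that, with probability at least $1-1/p$, there is a number $\zeta$ such that

$$\hat r_T-\zeta\ge\Delta(T)/4-C_0\rho\quad\text{for all }T,\qquad\hat r_S-\zeta\le C_0\rho\quad\text{for all }S\supseteq\mathcal D.\tag{10}$$

This suffices. If $k\notin\mathcal D$, some $S\supseteq\mathcal D$ omits $k$, so $W_k\le2C_0\rho$. For every $k$, (10) gives $W_k\ge\omega_k/4-2C_0\rho$.

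If $\Gamma<e^{15}$, then $\rho'\le C\rho$. Since $m_S=f$ for $S\supseteq\mathcal D$, (10) follows from (7), (9) and the calculation just made.

Now let $\Gamma\ge e^{15}$. Put $G=6^M$ and $x=\log(Ap^{s+1})\le CL$. Since $M^3G^2\le e^{5M}\le\Gamma$ and $2\alpha<1$,

$$M^2G^2L\le n\rho_3^2.\tag{11}$$

In particular $n\rho_3/M\ge1$, so $K_0\asymp n\rho_3/M$ and $N_0\le Cn/K_0$. Fix $T$. Each of the following bounds fails with probability at most $Ce^{-x}$.

*The noise.* We have $\hat r_T=\mathbf Y^{\mathrm T}H\mathbf Y$, where $H$ is block diagonal over the batches, with blocks $(N/n)\operatorname{diag}(w_{N,\cdot})B$. By Lemmas 4 and 5, $\|H\|\le2G/n$ and $\|H\|_F\le2G/\sqrt n$. Lemma 1, applied conditionally on the values of $X_T$, gives

$$\Big|\hat r_T-\sum_iH_{ii}v_T(\mathbf X_i)-U\Big|\le CG\sqrt{x/n},\qquad U=m_T^{\mathrm T}Hm_T.$$

Call the cube of side $2^{-j_0}$ containing $X_T$ the *label* of an observation. The labels determine the batches and the numbers $H_{ii}$. These numbers are bounded by $G/n$ and sum to $N/n$ over a batch of size $N$. Thus the conditional mean of $\sum_iH_{ii}v_T(\mathbf X_i)$, given the labels, is $n^{-1}\sum_iE(v_T\mid\text{label}_i)$. Apply Hoeffding's inequality, first given the labels and then to the labels. This yields

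$$|\hat r_T-r_T-U|\le CG\sqrt{x/n}\le C\rho_3.\tag{12}$$

*The term $U$.* Condition on the labels. Then $U=\sum_bU_b$ is a sum of independent batch contributions. Consider a batch of size $N$, and let $F$ be the law of $X_T$ given its label. By Lemmas 4 and 5,

$$\bar U_b:=EU_b=\frac Nn\langle m_T,q_N(I-\mathcal K)m_T\rangle_F\ge\frac N{nM}\langle m_T,(I+N\mathcal K)^{-1}m_T\rangle_F\ge0 .$$

Part 1 of Lemma 4 and (8) now give $E\|Bm_T\|^2\le4Mn\bar U_b$, where $m_T$ is restricted to the batch. Moreover $|U_b|\le(G/n)\sqrt N\,\|Bm_T\|$. Hence

$$|U_b|\le CG/K_0,\qquad EU_b^2\le CMG^2\bar U_b/K_0 .$$

Put $\bar U=\sum_b\bar U_b$. Bernstein's inequality and (11) give

$$|U-\bar U|\le\bar U+CMG^2x/K_0\le\bar U+C\rho_3 .\tag{13}$$

In particular $U\ge-C\rho_3$. No smoothness of $m_T$ has been used.

*Sets containing $\mathcal D$.* If $T\supseteq\mathcal D$, then $m_T=f$. On each label, Lemma 3 provides $\theta$ with squared approximation error at most $C\rho_3$ and

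$$\|\theta\|^2\le C(1+nM\rho_3/K_0)\le CM^2.$$

For $N\ge M$, Lemma 5 and (8) with $a=NM$ give $\bar U_b\le C(N\rho_3+M)/n$. For $N<M$ we have $\bar U_b\le M/n$. There are at most $2K_0$ batches, so

$$\bar U\le C\rho_3+CK_0M/n\le C\rho_3.$$

Finally, $r_T=E\varepsilon^2+\Delta(T)$ and $\rho_3\le C\rho$. A union bound over $T$ in (12) and (13) proves (10) with $\zeta=E\varepsilon^2$. □

### A4.  Proof of Theorem 3

**The family of laws.** Let $g\ge1$ be an integer and $K=g^s$. Consider the $K$ separated cubes $\prod_i[l_i/g,(l_i+\frac12)/g]$, with $0\le l_i<g$. Observations are generated from $(Z,\xi,Y)$, where $Z$ lies in one of these cubes, $\xi\in\{-1,1\}^p$ and $Y\in\{-1,1\}$. The predictors are

$$X_i=(Z_{\min(i,s)}+1+\xi_i)/3,\qquad i=1,\dots,p.$$

For $s\le k\le p$ let $\mathcal D_k=\{1,\dots,s-1,k\}$ and $\pi_k(\xi)=\prod_{i\in\mathcal D_k}\xi_i$. Let $0<\delta\le c_1K^{-\beta/s}$, where $c_1$ is small.

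Identify each cube with $[0,1]^s$ by scaling. Under hypothesis $k$, each cube is of one of two types.

- In a *signal cube*, $(Z,\xi)$ is uniform and $E(Y\mid Z,\xi)=\sigma\delta\pi_k(\xi)$ for a sign $\sigma$.
- In a *decoy cube*, $(Z,\xi)$ is confined to $j\ge2$ atoms $a_i=(z_i,\xi^i)$ with distinct $z_i$. The mean at $a_i$ is $\tau_iu_i$. Here $\tau_i$ is a sign, $u_i=\delta d_i^\beta$, and $d_i\le1$ is as in Lemma 7.

Condition (C1) holds because $Y\in\{-1,1\}$.

To check (C2), note that in the coordinates $X_{\mathcal D_k}$ each cube has $2^s$ images of side $h=1/(6g)$. All the images are at distance at least $h$ from each other. Fix a smooth function $\psi$ that equals one on $[-3/5,3/5]^s$ and has compact support in $(-1,1)^s$. Center a copy of $\psi$, dilated by $5h/6$, on each image of a signal cube. Center a copy dilated by $hd_i/3$ on the image of each atom. Multiply each copy by the required mean.

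The supports are disjoint, and each height is at most $Cc_1$ times the $\beta$th power of the dilation. The sum therefore belongs to $\mathcal H_\beta$ when $c_1$ is small.

If $i\in\mathcal D_k$ and $i\notin T$, then $X_T$ is a function of $Z$ and the bits other than $\xi_i$. Hence

$$\min_{i\in\mathcal D_k}\omega_i\ge\delta^2\,P(Z\text{ lies in a signal cube}).\tag{14}$$

**Reduction.** We construct mixtures $\bar P_k$, and a reference law $\bar P_0$ that does not depend on $k$, with

$$1+\chi^2(\bar P_k,\bar P_0)\le p^{1/4}.\tag{15}$$

Let $\mathcal A_k=\{k\in\hat{\mathcal D},|\hat{\mathcal D}|\le\sqrt p\}$. Since $\sum_k\bar P_0(\mathcal A_k)\le\sqrt p$, some $k\ge s$ has $\bar P_0(\mathcal A_k)\le2/\sqrt p$. By the Cauchy-Schwarz inequality, this $k$ satisfies

$$\bar P_k(\mathcal A_k)\le\sqrt2\,p^{-1/8}.\tag{16}$$

It suffices to treat the three terms of (1) separately.

**The first two terms.** This is the classical argument [24]. Let all cubes be signal cubes of equal mass, with independent random signs. The law of $\mathbf X$ is then fixed. Let $\bar P_0$ be the law with $\delta=0$. With $\sigma'$ an independent copy of the signs,

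$$1+\chi^2=E\Big(1+\frac{\delta^2}K\sum_Q\sigma_Q\sigma'_Q\Big)^n\le\cosh^K\Big(\frac{n\delta^2}K\Big)\le\exp\min\Big\{n\delta^2,\frac{n^2\delta^4}K\Big\}.$$

Take either $K=1$ and $\delta^2=cL/n$, or $K\asymp(n^2/L)^{s/(4\beta+s)}$ and $\delta^2=cK^{-\alpha}$. Then (15) holds, and (14) and (16) prove the theorem for these two terms, including its last sentence.

**The third term.** If $s\le4\beta$, or if $n$ is bounded, this term is at most a constant times the other two. So let $s>4\beta$ and let $n$ be large. Put

$$M=\lceil C_1\log(e+\Gamma)\rceil,\qquad\lambda=c_2/M,\qquad\delta=c_1K^{-\beta/s},$$

where $K$ is the least $s$th power that is at least $8n/\lambda$. We first choose $c_2$ small and then $C_1$ large. The constants $C$ below do not depend on $C_1$.

We work with Poisson sampling. A signal cube has total intensity $\lambda$, and atom $a_i$ of a decoy cube has intensity $\vartheta_i\ge0$. A *flat* cube is a signal cube with $\delta$ replaced by zero.

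*Step 1: the priors.* Take $\mu$ from Lemma 6. Let $U_j$ be the uniform law of $(a_i,\tau_i)_{i\le j}$. Let $\mathcal E_j$ be the family of nonempty subsets of $\{1,\dots,j\}$ of even size. For $j\ge2$, define measures on the parameters $(a_i,\tau_i,\vartheta_i)_{i\le j}$ of a decoy cube by

$$d\Xi_j^0=e^{-\lambda}\frac{\lambda^j}{j!}\prod_{i=1}^j(2d_i^{-\beta})\;dU_j\,d|\mu|^{\otimes j},$$

$$d\Xi_j^k=e^{-\lambda}\frac{\lambda^j}{j!}\sum_{I\in\mathcal E_j}\prod_{i\in I}\{\tau_i\pi_k(\xi^i)d_i^{-\beta}\}\;dU_j\,d\mu^{\otimes j}.$$

We have $|\Xi_j^k|\le\Xi_j^0$, and $\Xi_j^k$ vanishes when the signs $\tau_i$ are summed out. By Lemmas 6 and 7, for small $c_2$,

$$\|\Xi_j^0\|\le(C\lambda M)^j\le2^{-j},\qquad\sum_{j\ge2}\int\sum_{i}\vartheta_i\,d\Xi_j^0\le\sum_{j\ge2}jC\lambda(C\lambda M)^{j-1}\le C\lambda.\tag{17}$$

Under hypothesis $k$, give mass one to the signal cube, with a fair sign $\sigma$, and give the nonnegative measure $\Xi_j^0-\Xi_j^k$ to the decoys with $j$ atoms. For the reference law, give mass one to the flat cube and $\Xi_j^0$ to the decoys. Both priors have total mass $\mathcal M=1+\sum_j\|\Xi_j^0\|\le2$, and we divide by $\mathcal M$.

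Draw the $K$ cubes independently. Let $Q_k$ and $Q_0$ be the resulting laws of the data in one cube. Then $\bar P_k=Q_k^{\otimes K}$ and $\bar P_0=Q_0^{\otimes K}$.

*Step 2: cancellation.* Multiply finite signed measures on point configurations by superposition, that is, by convolution. The total variation norm is submultiplicative, and the unit $\mathbf 1$ is the unit mass at the empty configuration.

Let $\kappa_a$ and $\nu_a$ be half the sum and half the difference of the unit masses at the one-point configurations $\{(a,1)\}$ and $\{(a,-1)\}$. Both have norm one. A single observation at $a$ with mean $v$ has law $\kappa_a+v\nu_a$. An atom with intensity $\vartheta$ and mean $v$ produces data with law

$$\mathsf P_a(\vartheta,v)=\exp\{\vartheta(\kappa_a+v\nu_a-\mathbf 1)\}.$$

Expanding the Poisson laws of the signal and flat cubes, and averaging over $\sigma$, gives

$$Q_{\rm signal}-Q_{\rm flat}=e^{-\lambda}\sum_{j\ge2}\frac{\lambda^j}{j!}\,E\sum_{I\in\mathcal E_j}\prod_{i\in I}\{\pi_k(\xi^i)\,\delta\nu_{a_i}\}\prod_{i\notin I}\kappa_{a_i}.\tag{18}$$

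Here the expectation is over independent uniform $a_1,\dots,a_j$. Define

$$\mathsf P_i^{\pm}(\vartheta)=\tfrac12\{\mathsf P_{a_i}(\vartheta,u_i)\pm\mathsf P_{a_i}(\vartheta,-u_i)\}.$$

The integral of the decoy law against $\sum_j\Xi_j^k$ is the right side of (18) with the substitutions

$$\kappa_{a_i}\mapsto\int\mathsf P_i^+\,d\mu,\qquad\delta\nu_{a_i}\mapsto d_i^{-\beta}\int\mathsf P_i^-\,d\mu .$$

Expand the exponential in $\mathsf P_a$ and use Lemma 6. The terms of orders zero and one give $\kappa_a+v\nu_a$, and those of orders $2,\dots,10M$ vanish. The $l$th power of $\kappa_a+v\nu_a-\mathbf 1$ has norm at most $2^l$. Its odd part in $v$ has norm at most $l2^{l-1}|v|$. Since $d_i^{-\beta}u_i=\delta$, it follows that

$$\Big\|\int\mathsf P_i^+d\mu-\kappa_{a_i}\Big\|\le\eta,\qquad\Big\|d_i^{-\beta}\!\int\mathsf P_i^-d\mu-\delta\nu_{a_i}\Big\|\le\delta\eta,$$

where

$$\eta=C\sum_{l>10M}\frac{l(2M)^l}{l!}\le Ce^{-M}\le1.$$

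The substitutions therefore change each product in (18) by at most $\delta^{|I|}\{(1+\eta)^j-1\}\le\delta^22^j\eta$. The total change is $\mathcal M(Q_0-Q_k)$. Summing over $I$ and $j$,

$$\|Q_k-Q_0\|\le C\delta^2e^{-M}.\tag{19}$$

*Step 3: the chi-square distance.* Let $\Theta$ record whether the cube is a decoy and, if so, its parameters other than the signs $\tau_i$. The law of $\Theta$ is the same under both priors. Let $1+D$ be the likelihood ratio of $(\Theta,\text{data})$, and let $N$ be the number of observations in the cube.

For a cube that is not a decoy,

$$|D|\le\cosh(\delta N)-1\le\delta^2e^N.$$

For a decoy, let $S_i$ be the sum of the responses at $a_i$. The density of $\mathsf P_i^-$ with respect to $\mathsf P_i^+$ is $\tanh(S_i\operatorname{artanh}u_i)$. Its absolute value is at most $\min(1,\delta N)$. Each $I\in\mathcal E_j$ has at least two elements, and there are fewer than $2^j$ such sets. The definitions in Step 1 thus give $|D|\le\delta^2N^2$.

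In a decoy with $j$ atoms, $N$ is Poisson with mean at most $jM$. By (17), $E_0|D|^3\le C\delta^6M^6$. Put $\bar D=dQ_k/dQ_0-1=E_0(D\mid\text{data})$. The Cauchy-Schwarz and Jensen inequalities, with (19), yield

$$\chi^2(Q_k,Q_0)=E_0\bar D^2\le\big(E_0|\bar D|\;E_0|D|^3\big)^{1/2}\le C\delta^4M^3e^{-M/2}.$$

Since $K\le CnM$,

$$\log\{1+\chi^2(\bar P_k,\bar P_0)\}\le CK^{1-2\alpha}M^3e^{-M/2}\le CL\,\Gamma M^4e^{-M/2}.$$

For large $C_1$ this is at most $L/4$. Hence (15) holds.

*Step 4: return to a sample of size $n$.* Under hypothesis $k$, each cube is a signal cube with probability at least $1/2$. By (17), the expected total intensity is at most $CK\lambda$. Consider the following events:

- at least $K/4$ cubes are signal cubes;
- the total intensity is at most $4CK\lambda$;
- at least $n$ points are observed.

The first has probability tending to one. The second has probability at least $3/4$. Given the first, the total intensity is at least $K\lambda/4\ge2n$, so the third has probability tending to one. For large $n$, all three hold with probability at least $1/2$.

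On the first two events, let $P$ be the intensity normalized to a probability law. By (14), $P\in\mathcal P(c\delta^2)$ with $\mathcal D=\mathcal D_k$. Apply the given procedure to $n$ points chosen at random without replacement, and report the empty set if there are fewer than $n$ points. Given the parameters and the third event, the chosen points are an independent sample from $P$. Therefore

$$\bar P_k(\mathcal A_k)\ge\frac12\inf_{P\in\mathcal P(c\delta^2)}P\big(\mathcal D\subseteq\hat{\mathcal D},\ |\hat{\mathcal D}|\le\sqrt p\big).$$

Now use (16), together with $2\sqrt2<3$ and $\delta^2\ge c\{n\log(e+\Gamma)\}^{-\alpha}$. □

### A5.  Proof of Theorem 4

Let $x=\log(Ap^{s+1})$. Split the sample into $\lceil8x\rceil$ groups of size $N=\lfloor n/\lceil8x\rceil\rfloor$. If $N<2$, then $L/n\ge c$. Since $\omega_k\le1$, the empty selection then satisfies the claim for large $C_0$.

Otherwise, use (4) with $j_0=0$ and $K=2^{sj_1}\asymp N^{2s/(4\beta+s)}$, so that $K\ge cN$. Let $F$ be the known law of $X_T$, and put $\mathcal G=I-(I+K\mathcal K)^{-1}$. This finite rank operator has a known kernel $g_T$. It satisfies $0\preceq\mathcal G\preceq I$, and

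$$\iint g_T^2\,dF\,dF=\operatorname{tr}\mathcal G^2\le K.$$

In each group, average $Y_iY_{i'}g_T(X_{i,T},X_{i',T})$ over the pairs $i\ne i'$. Since $E(Y^2\mid X_T)\le2$, this U-statistic has variance at most $C(1/N+K/N^2)\le CK/N^2$. Its mean is

$$Em^2-\Delta(T)-\langle m_T,(I+K\mathcal K)^{-1}m_T\rangle_F .$$

The last inner product is nonnegative for every $T$. For $T\supseteq\mathcal D$ it is at most $CK^{-\alpha}$, by (8) and Lemma 3.

Let $-\hat r_T$ be the median of the group statistics. By the inequalities of Chebyshev and Hoeffding, it is within $C\sqrt K/N$ of the mean with probability at least $1-e^{-x}$. Both $K^{-\alpha}$ and $\sqrt K/N$ are at most $C(L/n)^{4\beta/(4\beta+s)}$. A union bound over $T$ gives (10) at this rate, with $\zeta=-Em^2$. The argument following (10) completes the proof. □
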